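# Two anti-Hebbian neurons can have infinitely many attractors before the pitchfork bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two sigmoid neurons coupled by two anti-Hebbian synapses. For symmetric parameters, Gong, Chen and Ching proved global stability below plasticity strength 16 and found a pitchfork bifurcation at strength $\kappa_*\approx123.72$. We ask how far this description extends when the synapses differ. For any neuronal decay rates, and any fixed ratio of synaptic decay rates other than one, we show that sufficiently slow synapses admit a chaotic attractor for some learning rates, and infinitely many stable limit cycles for some learning rates. In these examples both strengths lie just below $\kappa_*$ and the equilibrium is unique. Hence no bound on the number of attractors follows from the size of a network and the number of its equilibria. We also show that a global stability bound valid for all decay rates cannot reach strength 108. The proofs use no computer assistance.

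## I. Introduction

The attractors of a recurrent network determine what it can remember and which objectives it can optimize. They are hard to find, so it is common to count equilibria instead. One equilibrium then suggests a convex landscape, and a bifurcation of equilibria marks the loss of convexity. We examine whether this reasoning survives when the weights evolve together with the neurons.

Rigorous work on such networks has mostly concerned convergence. An energy function is known for symmetric Hebbian learning [2], and contraction theory gives sufficient conditions for stability that also cover anti-Hebbian rules [3], [4]. Chaos in large random plastic networks has been studied by mean-field theory and simulation [5]. The closest work is that of Gong, Chen and Ching [1] on two reciprocally connected neurons. With unit decay rates and a common learning rate $c$, they prove global stability for $c>-16$ and a pitchfork bifurcation at $c=-\kappa_*\approx-123.72$. They observe an imperfect pitchfork when the symmetry is broken, and leave the analysis of that case open.

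We show that the asymmetric motif has much richer dynamics than its equilibria suggest. Suppose the two synapses decay slowly, at rates in any fixed ratio other than one. Then there is a segment of learning rates, just before the pitchfork, along which a return map is a small perturbation of the quadratic family. Chaotic attractors and infinitely many coexisting stable cycles occur on this segment, although the equilibrium is unique. To our knowledge, neither phenomenon was known for this motif at any parameter values.

The main step is to derive from the motif Sprott's "simplest dissipative chaotic flow" [6], with an added constant as in [7]. The evidence for chaos in those papers is numerical, so we compute the return map analytically. The calculation draws on the entry–exit analysis of canards [8] and on the use of Airy functions at a transition from focus to node, as in [9]. Chaotic canards in other systems are studied in [10], [11]. Our limiting map has the form found by Shilnikov near a saddle-focus loop [12], and rescaling a fold to the quadratic family is a standard device [13].

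Section II introduces the models. Section III treats the two-neuron motif, and Section IV passes to larger networks. Section V concludes. The return map is computed in the Appendix.

## II. Mathematical models

### A. Networks with pairwise plasticity

Following [1], let $\phi(x)=1/(1+e^{-x})$ and consider

$$
\dot x_i=-a_ix_i+\sum_j w_{ij}\phi(x_j),\qquad
\dot w_{ij}=-b_{ij}w_{ij}+c_{ij}\phi(x_i)\phi(x_j), \tag{1}
$$

with one weight for each edge of a directed graph. The decay rates $a_i,b_{ij}$ are positive. A synapse is anti-Hebbian if its learning rate $c_{ij}$ is negative.

A *stable limit cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. By a *chaotic attractor* we mean an ergodic invariant probability measure that

- is carried by neither an equilibrium nor a periodic orbit,
- has a positive Lyapunov exponent, and
- gives the time averages of continuous observables for a set of initial states of positive Lebesgue measure.

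### B. The minimal model

The bidirectional motif is

$$
\begin{aligned}
\dot x_1&=-a_1x_1+w_2\phi(x_2),\qquad \dot x_2=-a_2x_2+w_1\phi(x_1),\\
\dot w_i&=-b_iw_i+c_i\phi(x_1)\phi(x_2),\qquad i=1,2.
\end{aligned} \tag{2}
$$

We take $c_1,c_2<0$ and define the *strengths*

$$
\kappa_1=-\frac{c_1}{a_2b_1},\qquad \kappa_2=-\frac{c_2}{a_1b_2}.
$$

With $z_i=-x_i$, $v_1=-w_1/a_2$, $v_2=-w_2/a_1$ and $p(z)=\phi(-z)$, system (2) becomes

$$
\begin{aligned}
\dot z_1&=a_1\big(v_2p(z_2)-z_1\big),\qquad \dot z_2=a_2\big(v_1p(z_1)-z_2\big),\\
\dot v_i&=b_i\big(\kappa_ip(z_1)p(z_2)-v_i\big).
\end{aligned} \tag{3}
$$

For $z>0$ define the increasing functions

$$
s(z)=z(1-p(z)),\qquad D(z)=z/p(z)^3 .
$$

Let $z_*\approx1.2785$ solve $s(z_*)=1$. The pitchfork strength of [1] is $\kappa_*=D(z_*)$.

## III. Main results for the minimal model

### A. Equilibria

We first check that asymmetry creates no extra equilibria below the pitchfork strength.

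**Lemma 1.** *If $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2<\kappa_*^2$, then (3) has exactly one equilibrium, and the Jacobian there is nonsingular.*

*Proof.* Equilibria correspond to solutions of

$$
z_1/p(z_1)=\kappa_2p(z_2)^2,\qquad z_2/p(z_2)=\kappa_1p(z_1)^2. \tag{4}
$$

These satisfy $z_i>0$ and $D(z_1)D(z_2)=\kappa_1\kappa_2$. Write $s_i=s(z_i)$. The slope

$$
\frac{d\ln s}{d\ln D}=\frac{1+se^{-z}}{1+3s}
$$

decreases in each of $s$ and $z$, and equals $z_*/4$ at $z_*$. By concavity, $s\le(D/\kappa_*)^{z_*/4}$. Thus $s_1s_2<1$ at every equilibrium.

Since $z/p(z)$ is an increasing bijection of $[0,\infty)$, equations (4) define a bounded map $z_2\mapsto z_1\mapsto z_2$ from $[0,\infty)$ to $(0,\infty)$. Its derivative at any fixed point is

$$
\frac{4s_1s_2}{(1+s_1)(1+s_2)}\le\sqrt{s_1s_2}<1.
$$

It therefore has exactly one fixed point. In logarithmic coordinates, the Jacobian of (3) at the equilibrium is

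$$
\operatorname{diag}(a_1,a_2,b_1,b_2)
\begin{pmatrix}-1&-s_2&0&1\\-s_1&-1&1&0\\-s_1&-s_2&-1&0\\-s_1&-s_2&0&-1\end{pmatrix}. \tag{5}
$$

Its determinant is $a_1a_2b_1b_2[(1+s_1)(1+s_2)-4s_1s_2]>0$. ∎

Stability can fail well inside this range. The next example shows that the constant 16 in [1, Theorem 6] cannot be raised to 108 in a theorem covering all decay rates and unequal strengths.

**Theorem 2.** *Let $\kappa_1=108.9\ln2.6\approx104.1$ and $\kappa_2=71.28\ln4.5\approx107.2$. For any $a_1,a_2,b_1>0$ and all sufficiently small $b_2>0$, the unique equilibrium of (3) is unstable.*

*Proof.* Equations (4) hold at $z_1=\ln4.5$, $z_2=\ln2.6$. There $s_1=\frac9{11}\ln4.5>1.23$ and $s_2=\frac{13}{18}\ln2.6>0.69$. The upper left $3\times3$ block of (5) has determinant $a_1a_2b_1[s_2(2s_1-1)-1]>0$, so it has a positive eigenvalue. As $b_2\to0$, an eigenvalue of (5) converges to it. ∎

### B. Reduction near the pitchfork

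We now let both synapses be slow. Rescaling time in (3) leaves the strengths unchanged, so we may write

$$
a_1^{-1}=1+\alpha,\quad a_2^{-1}=1-\alpha,\quad b_1=\delta(1-\theta),\quad b_2=\delta(1+\theta),
$$

with $|\alpha|,|\theta|<1$. We assume $\theta\ne0$. Fix $m>0$, define $\bar z$ by $s(\bar z)=1-m\delta$, and choose

$$
\kappa_1=D(\bar z)(1-\delta^2K),\qquad \kappa_2=D(\bar z)(1+\delta^2K). \tag{6}
$$

For bounded $K$ and small $\delta$, the slope computed in Lemma 1 gives

$$
\kappa_i=\kappa_*\big(1-4m\delta/z_*+O(\delta^2)\big)<\kappa_*. \tag{7}
$$

We use Fenichel's theorem [14] in the following form. Consider a smooth system $\delta S'=f(S,\mathbf p,\delta)$, $\mathbf p'=g(S,\mathbf p,\delta)$, with $S$ scalar. Suppose that at $\delta=0$ we have $f=0$ and $\partial_Sf<0$ on a smooth graph over a closed ball. For any finite $r$ and small $\delta>0$, the graph persists as a locally invariant, exponentially attracting manifold, and the vector field on it converges in $C^r$ as $\delta\to0$. A neighborhood of the manifold has a $C^1$ foliation by stable fibers. Points on a fiber approach the orbit of its base point for as long as that orbit stays over the ball.

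**Lemma 3.** *Put $d=2(1-\theta^2)$ and $\Lambda=3+m-\alpha\theta$, and consider*

$$
\dddot u+\ddot u-u\dot u+\varepsilon u+\nu=0, \tag{8}
$$

$$
\varepsilon=\frac{dm}{\Lambda^3},\qquad \nu=\frac{d\,[m(d+3m)+\theta z_*K]}{\Lambda^5}. \tag{9}
$$

*Fix a finite $r$ and a ball of values of $(u,\dot u,\ddot u,K)$. For small $\delta$, system (3) with strengths (6) has a three-dimensional attracting Fenichel manifold. In suitable coordinates and time units, the vector field on it converges to that of (8) in $C^r$ on this ball as $\delta\to0$.*

*Proof.* Let $\bar v=\bar z/p(\bar z)$ and substitute

$$
z_{1,2}=\bar z(1\pm\delta\xi+\delta^2S),\qquad v_{1,2}=\bar v\big(1+\delta^2(H\mp\Delta)\big).
$$

From $p'=-p(1-p)$ and $z_*p(z_*)=z_*-1$ we obtain

$$
\frac{p(z_{1,2})}{p(\bar z)}=1\mp\delta\xi+\delta^2\Big[-S\pm m\xi+\Big(1-\frac{z_*}2\Big)\xi^2\Big]+O(\delta^3).
$$

Set

$$
\Theta=H-2S+(1-z_*/2)\xi^2,\qquad \Xi=2H+z_*\xi^2/2-\Theta,\qquad J=\Delta-K.
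$$

With primes now denoting derivatives in $\delta t$, system (3) reads

$$
\begin{aligned}
(1\pm\alpha)(\pm\xi'+\delta S')&=\Theta\pm(\Delta-m\xi)+O(\delta),\\
(H\mp\Delta)'&=(1\mp\theta)(\pm J-\Xi)+O(\delta).
\end{aligned}
$$

The remainders are analytic in all variables, including $\delta$. The first pair gives

$$
2\delta S'=(a_1+a_2)\big[\Theta-\alpha(\Delta-m\xi)\big]+O(\delta).
$$

Since $\partial_S\Theta=-2$, Fenichel's theorem applies with $\mathbf p=(\xi,\Delta,H,K)$. On the limiting graph, $\xi'=\Delta-m\xi$ and $\Theta=\alpha\xi'$. The second pair gives $J'=-J-\theta\Xi$ and $H'=-\theta J-\Xi$, whence

$$
\Xi'=-2\theta J-2\Xi+z_*\xi\xi'-\alpha\xi''.
$$

Eliminating $\Xi$ yields $J''+3J'+dJ=-\theta z_*\xi\xi'+\alpha\theta\xi''$. As $J=\xi'+m\xi-K$, this is

$$
\xi'''+\Lambda\xi''+(d+3m+\theta z_*\xi)\xi'+d(m\xi-K)=0.
$$

Because $\theta\neq0$, the map $(\xi,\Delta,H)\mapsto(\xi,\xi',\xi'')$ is a triangular polynomial diffeomorphism. Finally, put $u=-(d+3m+\theta z_*\xi)/\Lambda^2$ and use $\Lambda\delta t$ as time. This gives (8) and (9). ∎

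### C. Return map analysis

With $y=\varepsilon-\dot u$, equation (8) becomes

$$
\dot u=\varepsilon-y,\qquad \ddot y+\dot y-uy=\nu. \tag{10}
$$

Write $Y=(y,\dot y)^\top$. For $\nu=0$, the line $Y=0$ is invariant. Nearby orbits spiral toward it while $u<-1/4$ and drift along it into the repelling region $u>0$. They can then jump back to negative $u$. We record this motion on the transversal

$$
\Sigma=\{u=-1,\ |Y|<\varepsilon/2\}.
$$

**Lemma 4.** *There are constants $R,\omega>0$, $\rho\in(0,1)$ and $\psi\in\mathbb R$, a sequence $\varepsilon\to0$, and numbers $\Gamma=\Gamma_\varepsilon>0$ with the following property. Put $\nu=k/\Gamma$. In suitable coordinates $(X,A)$ on $\Sigma$, affine in $(Y,k)$, the first return map of (10) converges to*

$$
(X,A)\mapsto\big(k+RX^\rho\cos(\psi-\omega\ln X),\ RX^\rho\sin(\psi-\omega\ln X)\big). \tag{11}
$$

*The convergence holds with all derivatives in $(X,A,k)$ on each compact subset of $\{X>0\}$. On such a subset, the return maps are defined and are embeddings for all small $\varepsilon$ in the sequence.*

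*Proof.* We match Airy solutions along the line to a heteroclinic jump. See the Appendix. ∎

Since $\rho<1$, the folds of (11) become sharper as $X\to0$. Each sufficiently sharp fold contains the quadratic family.

**Lemma 5.** *Fix a finite $r$ and $\eta>0$. For every sufficiently small $\varepsilon$ in the sequence of Lemma 4, there are a nonconstant affine function $\nu=\nu(\mu)$ and coordinates $(x,A)$ in which the return maps of (10) are embeddings of the form*

$$
(x,A)\mapsto(x^2+\mu,0)+B(x,A,\mu),\qquad \|B\|_{C^r([-4,4]^3)}<\eta. \tag{12}
$$

*Proof.* Let $f(X)=RX^\rho\cos(\psi-\omega\ln X)$. The zeros of $f'$ are simple. Choose one, $X_0$, and put $X_j=X_0e^{-2\pi j/\omega}$. Then

$$
f(X_j(1+t))=X_j^\rho\big(f_0+f_2t^2+O(t^3)\big),\qquad f_2\ne0,
$$

where the analytic function in parentheses is independent of $j$. Set

$$
\eta_j=X_j^{1-\rho}/f_2,\qquad X=X_j(1+\eta_jx),\qquad k=X_j(1+\eta_j\mu)-f(X_j).
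$$

Map (11) becomes $(x,A)\mapsto(x^2+\mu+O(\eta_j),\,O(X_j^\rho))$, with errors measured in $C^r$. Fix $j$ so that these errors are below $\eta/2$. Then apply Lemma 4 on the resulting compact set. ∎

### D. Attractors before the pitchfork

We need two results on planar maps.

**(B)** *Berger* [15, Theorem 0.1 and Section 0.2]. Suppose $B:\mathbb R^3\to\mathbb R^2$ has sufficiently small $C^2$ norm. For a set of $\mu$ near $-2$ of positive measure, the map $(x,A)\mapsto(x^2+\mu,0)+B(x,A,\mu)$ has an ergodic hyperbolic Sinai–Ruelle–Bowen measure whose basin has positive area. In particular, this measure is nonatomic and has a positive Lyapunov exponent.

**(N)** *Newhouse and Robinson* [16], [17]; see also [13, Chapter 6]. Suppose a $C^5$ one-parameter family of surface diffeomorphisms unfolds, with nonzero speed, a quadratic homoclinic tangency of an area-contracting saddle. Then there is a nearby parameter interval in which a residual set of parameters has infinitely many hyperbolic attracting periodic orbits. These orbits can be taken in any prescribed neighborhood of the closure of the tangent orbit.

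**Theorem 6.** *Fix $a_1,a_2,\beta_1,\beta_2>0$ with $\beta_1\ne\beta_2$, and let $b_i=\delta\beta_i$. For every sufficiently small $\delta>0$, there is a line segment $\mathcal I_\delta$ of learning rates $(c_1,c_2)$ on which*

$$
0<\kappa_*-\kappa_i=O(\delta),\qquad \kappa_1-\kappa_2=O(\delta^2),
$$

*and system (2) has*

1. *exactly one equilibrium, at every point of $\mathcal I_\delta$;*
2. *a chaotic attractor, on a subset of $\mathcal I_\delta$ of positive length;*
3. *infinitely many stable limit cycles, on a residual subset of a subsegment of $\mathcal I_\delta$.*

*Proof.* Normalize time as in Section III-B. This changes $\delta$ by a constant factor and gives $\theta\neq0$. Take $r=5$ and a small $\eta$, to be constrained below. Choose $\varepsilon$ as in Lemma 5, small enough that the first equation in (9) has a solution $m>0$. The second equation determines a nonconstant affine function $K(\mu)$. These choices do not depend on $\delta$.

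Let $\mathcal I_\delta$ be the segment given by (6) for $|\mu|\le4$. Equations (6) and (7) give the estimates on the strengths, and Lemma 1 gives statement 1.

The return orbits in Lemma 5 fill a compact set and meet $\Sigma$ transversally. Apply Lemma 3 on a ball containing them. For small $\delta$, the flow of (3) on its attracting manifold has a family of Poincaré maps that are again embeddings of the form (12).

*Statement 2.* Multiply $B$ by a fixed cutoff that equals one on $[-3,3]^3$ and is supported in $(-4,4)^3$. For small $\eta$, (B) applies. Points with $|x|\ge3$ escape to infinity, and $|A|<1$ after one iteration. The measure is therefore supported where the cutoff equals one, and is invariant for the true Poincaré map.

Its suspension is ergodic, is not carried by a single closed orbit, and has a positive Lyapunov exponent. Its basin has positive volume in the attracting manifold. Adding the stable fibers gives a set of positive measure in $\mathbb R^4$.

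*Statement 3.* We use the standard construction of a tangency near $\mu=-2$ [13, Chapter 6]. First let $B=0$. The point $(x_\mu,0)$, with $x_\mu=(1+\sqrt{1-4\mu})/2$, is fixed and has multipliers $2x_\mu$ and $0$. Its local unstable manifold is horizontal, and its stable set contains the line $x=-x_\mu$.

At $\mu=-2$, the substitution $x=2\cos t$ turns the map into doubling of $t$. Thus an iterate carries an arc of the local unstable manifold across $x=0$ with nonzero derivative. The next iterate folds this arc, with a nondegenerate minimum at $x=\mu$. The gap between the minimum and the stable line is $\mu+x_\mu$. It vanishes at $\mu=-2$ with derivative $2/3$.

Local invariant manifolds of a hyperbolic fixed point depend continuously in $C^2$ on the family, jointly with the parameter. This does not require invertibility. For small $\eta$, the implicit function theorem therefore gives a parameter at which the perturbed gap has a simple zero. The perturbed maps are embeddings, so this is a quadratic homoclinic tangency unfolding with nonzero speed. The determinant at the saddle is $O(\eta)$.

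By (N), the Poincaré map has infinitely many attracting periodic orbits for a residual set of parameters in an interval. Each gives a stable limit cycle in $\mathbb R^4$, because the manifold attracts exponentially. A cycle meets a compact transversal only finitely often, so infinitely many of these cycles are distinct. ∎

The asymmetry can be arbitrarily small: one may take $a_1=a_2$ and $b_1/b_2$ as close to one as desired. Alternatively, taking $\beta_i=a_i$ with $a_1\ne a_2$ preserves the relation $a_1b_2=a_2b_1$ assumed in [1], and the companion assumption $c_1=c_2$ then holds up to a relative error $O(\delta^2)$.

The motif is also minimal. A single neuron with a plastic self-connection is a planar system, as is a pair of neurons with fixed weights. In the one-synapse motif of [1], the presynaptic state decays to zero, so all invariant probability measures lie in a plane. By the Poincaré–Bendixson theorem, none of these systems has a chaotic attractor.

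## IV. Consequences for larger networks

Any finite collection of the cycles persists under perturbation, including the addition of further neurons.

**Theorem 7.** *Fix a finite directed graph with two reciprocally connected neurons. Let the two synapses between them be anti-Hebbian, and prescribe the signs of all other learning rates arbitrarily. For every $N$, there is a nonempty open set of parameters with these signs for which (1) has exactly one equilibrium and at least $N$ stable limit cycles.*

*Proof.* Give the pair parameters from statement 3 of Theorem 6, and select $N$ of its stable cycles. Set all other learning rates to zero. The other weights, and then the other neuronal states, decay exponentially to zero. The linearization along the resulting invariant subspace is block triangular. Hence the selected cycles are stable in the full network, and by Lemma 1 the full network has a unique, nondegenerate equilibrium.

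The cycles and the equilibrium persist under small changes of all parameters. Every equilibrium satisfies $|w_{ij}|\le|c_{ij}|/b_{ij}$ and $|x_i|\le\sum_j|w_{ij}|/a_i$. Compactness and the implicit function theorem therefore exclude additional equilibria for nearby parameters. Intersect this parameter neighborhood with the prescribed sign conditions. ∎

## V. Conclusions

For asymmetric parameters, the pitchfork of [1] does not mark the onset of multistability. With slow synapses of unequal decay rates, two neurons can already have a chaotic attractor or infinitely many stable cycles at smaller strengths. The number of attractors is thus unbounded even among two-neuron networks with one equilibrium.

The construction is asymptotic. Its parameter windows are narrow, and we give no explicit bound on $\delta$. It also does not decide whether chaos can coexist with a unique equilibrium that is locally stable. Finally, we do not claim that the value in Theorem 2 is optimal. The best global stability bound valid for all decay rates remains to be determined.

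## Appendix

Notation introduced here is local to the Appendix. Constants $C$ are independent of $\varepsilon$. A quantity is *negligible* if it is $O(e^{-1/(C\varepsilon)})$, and $\asymp$ denotes equality up to positive constant factors.

### A. Preliminary estimates

*Constants.* Let $\lambda=\cos(2\pi/9)\approx0.766$, so that $8\lambda^3-6\lambda+1=0$. Put

$$
U=\lambda^2+\lambda\approx1.353,\qquad q=\lambda+\tfrac12=\sqrt{U+\tfrac14},\qquad \Omega=\sqrt{U-\tfrac14}.
$$

The cubic is equivalent to $\frac23q^3=U$. This identity balances contraction and expansion along the line from $u=-U$ to $u=U$. Put $T=U/\varepsilon$ and $\tau_1=-1/\varepsilon$. We let $\varepsilon\to0$ along the sequence

$$
\frac{2\Omega^3}{3\varepsilon}+\frac\pi4\in2\pi\mathbb Z .
$$

*The linear equation.* The equation $\ddot y+\dot y-\varepsilon\tau y=0$ has solutions

$$
(P,Q)(\tau)=\sqrt\pi\,\varepsilon^{-1/6}e^{-(\tau+T)/2}\big(\mathrm{Bi}(\zeta),\mathrm{Ai}(\zeta)\big),\qquad \zeta=\varepsilon^{-2/3}(\varepsilon\tau+\tfrac14),
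$$

with $\dot PQ-P\dot Q=e^{-(\tau+T)}$. Let $\Phi$ be the matrix with rows $(P,Q)$ and $(\dot P,\dot Q)$. The Airy asymptotics [18, §9.7] give, locally uniformly for $t\in\mathbb C$,

$$
\begin{aligned}
(P,Q)(T+t)&\to(q^{-1/2}e^{\lambda t},\,0),\\
(P,Q)(-T+t)&\to\Omega^{-1/2}e^{-t/2}(\cos\Omega t,\,-\sin\Omega t).
\end{aligned} \tag{13}
$$

Hence $\Phi(-T+t)$ tends to an invertible matrix $\Phi_\infty(t)$. If $\mathcal R(\cdot)$ denotes a rotation matrix, then

$$
\Phi_\infty(t+\ell)=e^{-\ell/2}\Phi_\infty(t)\mathcal R(\Omega\ell). \tag{14}
$$

For real arguments define

$$
E=\sqrt{P^2+Q^2},\qquad g(\tau)=\big(\varepsilon^{2/3}+|\varepsilon\tau+\tfrac14|\big)^{-1/2},\qquad \Psi(u)=-\frac{u+U}2+\frac23\big(u+\tfrac14\big)_+^{3/2}.
$$

The same asymptotics give $E\asymp g^{1/2}e^{\Psi(\varepsilon\tau)/\varepsilon}$. The function $\Psi$ is convex and vanishes at $\pm U$. Its unique minimum is $\Psi(0)=\frac1{12}-\frac U2<-\frac25U$. With $\gamma=1/5$, it follows that

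$$
E(\tau)\le Ce^{-\gamma(T-|\tau|)},\qquad |\tau|\le T. \tag{15}
$$

The Green function $G(\tau,s)=e^{s+T}[P(\tau)Q(s)-Q(\tau)P(s)]$ satisfies

$$
|G(\tau,s)|\le Cg(s)E(\tau)/E(s),\qquad s\le\tau. \tag{16}
$$

For $\zeta(s)\le0$, this follows from Cauchy–Schwarz and $e^{s+T}E(s)^2\asymp g(s)$. For $\zeta(s)\ge0$, the ratio $Q/P$ is positive and decreasing on $[s,\infty)$. Thus $0\le G\le e^{s+T}P(\tau)Q(s)$, and we use $e^{s+T}Q(s)E(s)\asymp g(s)$.

*The constant forcing.* Define

$$
\Gamma=\int_{|\varepsilon s|\le1/8}e^{s+T}Q(s)\,ds,\qquad F(\tau)=\Gamma^{-1}\int_{\tau_1}^\tau G(\tau,s)\,ds.
$$

Then $\Gamma\asymp\int_{|\varepsilon s|\le1/8}g/E\ge C^{-1}e^{-\Psi(0)/\varepsilon}$. The integral of $g/E$ over the rest of $[-T,T]$ is $o(\Gamma)$. For fixed $t\le0$, the ratio $G(T+t,s)/[e^{s+T}P(T+t)Q(s)]$ tends to one uniformly on $|\varepsilon s|\le1/8$. Together with (16), this gives

$$
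|F|\le CE\ \text{ on }[\tau_1,T],\qquad F(T+t)\to q^{-1/2}e^{\lambda t}. \tag{17}
$$

*The jump.* Along (10), the function $W=u^2/2+y+\dot y$ satisfies

$$
\dot W=\varepsilon u+\nu. \tag{18}
$$

For $\varepsilon=\nu=0$, the level $W=U^2/2$ carries the planar equation $\ddot u+\dot u=(u^2-U^2)/2$. It has a saddle at $U$ with unstable eigenvalue $\lambda$, and a focus at $-U$ with eigenvalues $-\frac12\pm i\Omega$. The energy $\dot u^2/2+U^2u/2-u^3/6$ has derivative $-\dot u^2$. The left unstable branch of the saddle is therefore trapped in $-2U<u<U$ and converges to the focus.

Denote this solution by $h(t)$, normalized by $-\dot h(t)\sim q^{-1/2}e^{\lambda t}$ as $t\to-\infty$. Put $Y_h=-(\dot h,\ddot h)^\top$. Near $-\infty$, $h$ is a holomorphic function of $e^{\lambda t}$, and the focus attracts a complex neighborhood in real time. So $h$ extends holomorphically to a strip about the real axis, with the same exponentially attained limits.

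### B. Proof of Lemma 4

Define $(X,A)$ on the plane $u=-1$ by

$$
Y=\Phi(\tau_1)(X-k,\ A)^\top,
$$

and start the solution at time $\tau_1$. Let $(X,A,k)$ range over a small compact complex neighborhood of the given real compact set. We choose it so that $\ell=\lambda^{-1}\ln X$ stays in the strip of $h$. All estimates below are uniform on this neighborhood.

**Step 1: passage and jump.** Write $u=\varepsilon\tau-I_-$, where $I_-(\tau)=\int_{\tau_1}^\tau y$. Variation of constants gives

$$
y(\tau)=y_0(\tau)-\int_{\tau_1}^\tau G(\tau,s)I_-(s)y(s)\,ds,\qquad y_0=(X-k)P+AQ+kF.
$$

By (17), $|y_0|\le C_0E$ for some constant $C_0$. Note that $g\le C$ for $\tau\ge0$, and $g\le\varepsilon^{-1/3}$ everywhere. As long as $|y|\le2C_0E$, estimates (15) and (16) imply

$$
|I_-(\tau)|+\frac{|y(\tau)-y_0(\tau)|}{E(\tau)}\le Ce^{-\gamma(T-\tau)}+\text{negligible}. \tag{19}
$$

For a large fixed $L$, this improves the assumed bound on $[\tau_1,T-L]$. By continuity, (19) holds on that whole interval.

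From now on use the time $t=\tau-T$. On compact subsets of $(-\infty,-L]$, both $u$ and $y$ are bounded, and so is $\dot y$ by (10). By (13), (17) and (19), every subsequential limit solves (10) with $\varepsilon=\nu=0$ and satisfies

$$
|u-U|\le Ce^{\gamma t},\qquad |y-Xq^{-1/2}e^{\lambda t}|\le Ce^{(\lambda+\gamma)t}.
$$

It therefore lies on the unstable curve of the saddle. A solution on that curve is determined by $\lim_{t\to-\infty}e^{-\lambda t}y$. Using continuous dependence for $t\ge-L$, we conclude that

$$
(u,Y)(t)\to(h,Y_h)(t+\ell) \tag{20}
$$

uniformly on compact intervals of $\mathbb R$.

**Step 2: decay after the jump.** Put $t_2=(U-1)/\varepsilon$. The lower bound on $\Gamma$ shows that $\nu e^{t_2/2}$ is negligible. We have

$$
\dot Y=M(u)Y+\nu e_2,\qquad M(u)=\begin{pmatrix}0&1\\u&-1\end{pmatrix},\qquad e_2=(0,1)^\top.
$$

On $[-U,-1]$, the matrix $M$ is smoothly diagonalizable and its eigenvalues have real part $-\frac12$. Diagonalizing $M(-U+\varepsilon t)$ introduces an $O(\varepsilon)$ term over a time $O(1/\varepsilon)$. Its evolution operator from $s$ to $t$ thus has norm at most

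$$
Ce^{-(t-s)/2}\qquad\text{for all }s,t\in[0,t_2]. \tag{21}
$$

Fix a small $\eta_0<(U-1)/2$, and then a large $L'$. For $t\ge L'$, as long as $|u+U-\varepsilon t|\le\eta_0$, Gronwall's inequality gives

$$
|Y(t)|\le C|Y(L')|e^{-\gamma(t-L')}+C|\nu|,
$$

with $C$ independent of $L'$. Integrating $\dot u=\varepsilon-y$ then gives

$$
|u+U-\varepsilon t|\le|u(L')+U|+C|Y(L')|+o(1).
$$

By (20), the right side is below $\eta_0/2$ when $L'$ is large and $\varepsilon$ is small. The assumed bound therefore persists to $t_2$, and

$$
|Y(t)|\le Ce^{-\gamma t},\qquad 0\le t\le t_2. \tag{22}
$$

**Step 3: the time shift.** Define $\sigma$ by $u(t_2)=-1+\varepsilon\sigma$, and let $I_+(t)=\int_t^{t_2}y$. With $t_1=\tau_1-T$,

$$
u=U+\varepsilon t-I_-\ \text{ on }[t_1,0],\qquad u=-U+\varepsilon(t+\sigma)+I_+\ \text{ on }[0,t_2]. \tag{23}
$$

By (20) and (22), $I_-(t)\to U-h(t+\ell)$ and $I_+(t)\to U+h(t+\ell)$. Evaluating the second formula in (23) at $t=0$ shows that $\varepsilon\sigma\to0$.

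Now integrate (18) from $t_1$ to $t_2$, using (23). Since $\nu$, $Y(t_1)$ and $Y(t_2)$ are negligible, division by $\varepsilon$ gives

$$
\sigma\Big(U-\frac{\varepsilon\sigma}2\Big)=\int_{t_1}^0I_-\,dt-\int_0^{t_2}I_+\,dt+o(1).
$$

By (19), (22) and dominated convergence, the right side tends to

$$
\int_{-\infty}^0\big(U-h(t+\ell)\big)\,dt-\int_0^\infty\big(U+h(t+\ell)\big)\,dt.
$$

The derivative of this expression in $\ell$ is $2U$. Hence $\sigma\to\sigma_0+2\ell$ for a real constant $\sigma_0$.

**Step 4: the returning amplitude.** Put $Z(t)=\Phi(-T+t+\sigma)^{-1}Y(t)$. Since $\sigma$ is bounded, (13), (21) and Gronwall's inequality give

$$
\|\Phi(-T+t+\sigma)^{\pm1}\|\le Ce^{\mp t/2},\qquad 0\le t\le t_2.
$$

By (23), $\dot Z=\Phi^{-1}(I_+y+\nu)e_2$. Consequently

$$
|\dot Z|\le Ce^{-\gamma t}|Z|+\text{negligible}.
$$

So $Z$ is bounded and $|Z(t_2)-Z(t)|\le Ce^{-\gamma t}+o(1)$. Let $\varepsilon\to0$ and then $t\to\infty$. Using (14), we obtain

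$$
Z(t_2)\to\lim_{t\to\infty}\Phi_\infty(t+\sigma_0+2\ell)^{-1}Y_h(t+\ell)=e^{\ell/2}\mathcal R(-\Omega\ell)Z_*, \tag{24}
$$

where $Z_*$ is the limit for $\ell=0$. This real vector is nonzero, because it is the limit of a nonzero solution of a linear equation with integrable coefficients. Write $Z_*=R(\cos\psi,\sin\psi)^\top$ with $R>0$.

**Step 5: arrival at the section.** At time $t_2$ we have $u/\varepsilon=\tau_1+\sigma=-T+t_2+\sigma$. Take $\tau=u/\varepsilon$ as the independent variable, so that

$$
\frac{dY}{d\tau}=\frac{M(\varepsilon\tau)Y+\nu e_2}{1-y/\varepsilon}.
$$

Integrate along the bounded complex segment from $\tau_1+\sigma$ to $\tau_1$. On it, $y/\varepsilon$ is negligible and $\|\Phi^{\pm1}\|\le Ce^{\mp t_2/2}$. Thus $\Phi(\tau)^{-1}Y$ changes by a negligible amount, and the new coordinates on $u=-1$ are $(k,0)^\top+Z(t_2)+o(1)$.

By (24), these coordinates converge to (11) with

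$$
\rho=\frac1{2\lambda}<1,\qquad \omega=\frac\Omega\lambda.
$$

They are holomorphic in $(X,A,k)$, so Cauchy's estimates give convergence of all derivatives.

It remains to check that, for real data, this is the first return to $\Sigma$. In Step 1, $y$ is negligible while $\varepsilon\tau\le1$, so $u$ increases from $-1$. For large $L$, (19) then keeps $u$ positive until $t=-L$. On $[-L,L']$, the quantity $|Y|$ is bounded away from zero by (20). On $[L',t_2/2]$ we have $u<-1$, by the choice of $\eta_0$. After $t_2/2$, $y$ is negligible and $u$ increases up to the crossing just computed. This crossing is therefore the first return. A first return map between transversals is injective and is a local diffeomorphism, which completes the proof. ∎
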